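# Nearly Tight Sparsity Bounds for Sparse Randomized Partition Trees in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse randomized partition tree of Sinha and Keivani applies one randomized Hadamard transform to $n$ data points and then splits them along sparse directions. Its analysis asks for at least order $\log n\cdot\log(1/\delta)$ non-zero entries per direction. The factor $\log n$ comes from a union bound and is unnecessary for a single split of a fixed point set. We show that the whole tree needs it. Suppose that the dimension is at least $n^\alpha$ for a fixed $\alpha>0$, the leaf size is between $20$ and $\sqrt n$, and $1/n\le\delta\le1/4$. Then the least sparsity that gives failure probability $\delta$ on arbitrarily well separated instances is $\log n\cdot\log(1/\delta)$, up to a factor $(\log\log n)^{O(1)}$. Below a constant multiple of $\log n$, even polynomially many trees fail. The main construction is a fixed dataset that makes the tree find a vector which its own transform fails to spread, and then concentrate the query's cell around that vector.

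## 1 Introduction

In nearest neighbor search, a set $\mathcal S\subset\mathbb R^d$ of $n$ points is preprocessed so that the point closest to a query $q$ can be found quickly. A randomized partition tree (RP-tree) splits $\mathcal S$ recursively along random directions and scans only the leaf that receives $q$. Dasgupta and Sinha [5] bounded its failure probability by a potential function, which is small when the nearest neighbor is much closer than the other points.

Dense directions are costly to store and apply. This has led to trees with sparse directions [8, 11] and to randomly rotated $k$-d trees [10]. Following the fast Johnson-Lindenstrauss transform [1], Sinha and Keivani [11] multiply the data once by a randomized Hadamard matrix $HD$. They then keep $\Theta(\epsilon^{-2}\log(nd/\delta)\log(1/\delta))$ entries of each direction. Their main theorem concerns only three points, and $n$ appears in it only because all $n$ transformed points are required to be well spread. A few badly spread points hardly move a fractile, so one might hope to remove the dependence on $n$, or at least to make it additive.

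Earlier lower bounds do not exclude this. Fandina, Høgsgaard and Larsen [7] determine the sparsity that the fast Johnson-Lindenstrauss transform needs for one vector, and they note that an analysis avoiding the union bound remains conceivable. Błasiok et al. [4] find indicator vectors of subspaces in the kernel of subsampled Hadamard matrices. Bamberger and Krahmer [2] turn these into hard point sets for embeddings (see also [3], and [12] for repeated transforms). One bad point is enough to defeat an embedding. To defeat a tree, bad points must become a noticeable part of the query's cell. We show that a dataset can arrange this.

Our contributions are listed below, with $s$ denoting the expected number of non-zero entries per direction. The leaf size is between $20$ and $\sqrt n$. The lower bounds are for large $n$ and $d\ge n^\alpha$, on instances where the non-sparse tree fails with arbitrarily small probability.

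- For every $1\le s\le d/2$, the sparse tree can fail with probability at least
$$\tfrac12\exp\left(-\frac{8s}{\sqrt s+\ln n/(\ln\ln n)^{100}}\right).$$
Thus the two logarithms in [11] must be multiplied, up to powers of $\log\log n$. This is our main result.
- For $s\le c\ln n$, with $c$ depending on $\alpha$, there is an explicit instance on which the tree succeeds with probability $n^{-\Omega(\log n)}$.
- For comparison, a variant of the analysis in [11] shows that $s=O(\log(n/\delta)\log(\log n/\delta))$ suffices, with no dependence on $d$.

Section 2 describes the trees. Section 3 proves the bounds, and Section 4 concludes. The auxiliary lemmas are proved in the supplementary material.

## 2 Non-sparse and sparse RP-trees

### 2.1 The non-sparse RP-tree

A node holding $m>n_0$ points draws a standard Gaussian vector $U$ and a uniform $\beta\in[1/4,3/4]$. The $\lfloor\beta m\rfloor$ points with the smallest projections on $U$ go left, and the others go right. The *cut* $v$ lies midway between the two groups, and a query goes left if its projection is at most $v$. These conventions resolve the rounding that [5] ignores. Our lower bounds hold wherever $v$ is placed between the groups.

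We assume $20\le n_0\le\sqrt n$. Each child then has between $1/5$ and $4/5$ of its parent's points, and the depth is at most $5\ln n$. With $x_{(1)},x_{(2)},\dots$ ordered by distance from $q$, the potential function is
$$\Phi_m=\frac1m\sum_{i=2}^m\frac{\|x_{(1)}-q\|}{\|x_{(i)}-q\|}.$$
The tree *fails* if $x_{(1)}$ is not in the leaf of $q$.

### 2.2 The sparse RP-tree

Let $d$ be a power of two, index coordinates by $\mathbb F_2^{\log_2d}$, and let $H_{\omega i}=d^{-1/2}(-1)^{\omega\cdot i}$. One diagonal matrix $D$ of independent uniform signs is drawn for the whole tree. Each node also draws a diagonal matrix $B$ of independent Bernoulli$(p)$ entries, where $s=pd\ge1$. It projects the original points on
$$w=DHBU/\|BU\|.$$
We identify $B$ with its support, and an empty $B$ is redrawn.

Call an instance *$\gamma$-separated* if $\|x_{(1)}-q\|\le\gamma\|x_{(2)}-q\|$. For given $n,d,n_0$, define
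$$F(s)=\inf_{\gamma>0}\ \sup_{\gamma\text{-separated }(\mathcal S,q)}\Pr(\text{the sparse tree fails}).$$
Since $\Phi_m\le\gamma$ on these instances, any guarantee that vanishes with the potential function needs an additive term of at least $F(s)$. For the non-sparse tree this term is zero.

## 3 Analysis of the required sparsity

Write $L=\ln n$ and $\ell=\ln L$. Fix $\alpha\in(0,1]$. The positive constants $c,C$ and those in asymptotic notation may depend on $\alpha$.

### 3.1 Proof sketch

Let $V$ be an affine subspace with $k$ elements. If $D$ is constant on $V$, then $HD\mathbf 1_V$ has only $d/k$ non-zero entries, and a sparse direction misses them with probability about $e^{-s/k}$. We take $k$ close to $\log n$ and include so many subspaces $V_j$ that $D$ is constant on some of them. However, only about a $2^{-k}$ fraction have this property, and the dataset cannot depend on $D$.

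The tree itself does the selection. With probability $L^{-O(1)}$, the subspace with the most negative projection at the root is one on which $D$ is constant. Call it $V_{j^*}$. A single cut can then single out $j^*$ among clusters that are almost parallel as seen from $q$.

This information is passed along a chain of ever smaller clusters. A cluster that fills the cell determines where the cuts fall, and those cuts remove less of the next cluster with the same index than of its competitors. The first half of the chain repeatedly doubles the angle between competitors. The second half moves towards $q$ and shrinks the clusters, ending at points that are invisible to any direction missing $HD\mathbf 1_{V_{j^*}}$. The whole chain uses only $k\,\ell^{O(1)}$ levels.

### 3.2 Proofs of the main results

Lemmas 5–8, used in the first proof, are stated at the end of this section.

**Theorem 1.** *For all sufficiently large $n$, all $d\ge n^\alpha$ and all $1\le s\le d/2$,*
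$$F(s)\ge\tfrac12\exp\left(-\frac{8s}{\sqrt s+L/\ell^{100}}\right).$$

*Proof.* Put $q=0$. The nearest neighbor $x$ is $\zeta$ times a standard basis vector, where $\zeta>0$ is as small as we please. All entries of $HDx$ are non-zero, so $w^\top x\ne0$ almost surely. Let $k$ be the power of two in $[L/\ell^{100},2L/\ell^{100})$.

For $s\le cL$, the claim follows from Theorem 2, which is proved independently.

For $s>k^2$, take a subspace $V$ with $\sqrt s\le|V|<2\sqrt s$. Let the other data points be $\mathbf 1_V+\theta x$ for distinct $\theta\in(0,1)$. With probability at least $\frac12\,2^{-|V|}e^{-2s/|V|}\ge\frac12e^{-4\sqrt s}$, we have $D=1$ on $V$ and the root's $B$ misses $V^\perp$. All these points, and hence the cut, then fall strictly between $0$ and $w^\top x$. This gives the claim.

It remains to prove $F(s)\ge e^{-3s/k}$ for $cL\le s\le k^2$. In this range $s/k=\Omega(\ell^{100})$.

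**Step 1: The dataset.** Set
$$\Lambda=k\ell^5,\quad T=\Lambda\ell^{85},\quad K=\ell^8,\quad\rho=\ell^{-3},\quad\varepsilon=e^{-\ell^2},\quad h=\lceil5\log_2L\rceil,\quad M=2h.$$
Put $\bar T=5MT$, so that $\bar T=O(\ell T)=o(L)$. Define the following numbers for the *stages* $m=0,\dots,M$.

| stage $m$ | $a_m$ | $b_m$ | $r_m$ |
|---|---|---|---|
| $0$ | $L^5$ | $0$ | $\rho L^5$ |
| $1$ | $K(1-b_1)$ | $2^{-h}$ | $b_1/L^3$ |
| $2\le m\le h$ | $K(1-b_m)$ | $2^{m-h-1}$ | $\rho b_m$ |
| $h+i,\ 1\le i\le h$ | $0$ | $K^{-i}$ | $2^{1-i}\rho b_m$ |

All non-zero entries lie between $e^{-O(\ell\ln\ell)}$ and $L^5$.

Choose $J$ uniformly among the powers of two in $[1,e^\Lambda]$. Let $V_1,\dots,V_J$ be the images of independent uniform affine maps $\mathbb F_2^{\log_2k}\to\mathbb F_2^{\log_2d}$. Put $e_j=\sqrt{d/k}\,\mathbf 1_{V_j}$ and draw $z\sim N(0,I_d)$.

For $1\le m<M$, *cluster* $(m,j)$ consists of $N_m=\lceil ne^{-mT}\rceil$ points
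$$a_mz+b_me_j+r_mg,$$
each with its own independent $g\sim N(0,I_d)$. Cluster $(M,j)$ consists of $N_M=\lceil ne^{-MT}\rceil$ points $b_Me_j+\theta x$, with all $\theta\in(0,1)$ distinct. Apart from $x$, the remaining points form the single cluster of stage $0$ and have the form $a_0z+r_0g$. We require $\zeta\le\varepsilon r_M$.

**Step 2: Weights and shares.** Draw in advance the randomness for the first $\bar T+1$ levels on the path of $q$. Except with probability $O(\bar T^2s^2/d+\bar Te^{-s})=n^{-\Omega(1)}$, no $B$ is redrawn and the supports are disjoint. The directions are then orthonormal. At this additive cost, we may take the projections of $z$ and of all the vectors $g$ to be fresh independent standard normals at each level.

Let $G$ and $\varphi$ be the standard normal distribution function and density, and let $\psi=-\ln(1-G)$. At a given level write
$$Z=w^\top z,\qquad X_j=w^\top e_j,\qquad Y_{m,j}=a_mZ+b_mX_j,\qquad\nu=G^{-1}(\beta).$$
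Note that $|\nu|<0.7$. The *loss* of cluster $(m,j)$ at this level is
$$\psi\big(\operatorname{sgn}(v)(Y_{m,j}-v)/r_m\big).\tag{1}$$
For $m<M$, the *weight* of a cluster is its initial size times $e^{-\text{total loss}}$. For $m=M$, it is the number of its points still in the query's cell. Its *share* is its weight divided by the cell size. One level multiplies a share by at most $5$.

The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that an empirical distribution function of $N$ samples has uniform error above $u$ with probability at most $2e^{-2Nu^2}$. Apply it at every level to every cluster of stage less than $M$. With probability $1-o(1)$, all counts in half-lines are within $n^{0.6}$ of their conditional means, and we assume this event from now on.

Weights and actual counts then differ by at most $n^{0.7}$ in total, while the cell has $n^{1-o(1)}$ points. In particular, if cluster $(m,j)$ with $m<M$ holds all but a $3\varepsilon$ fraction of the cell, then
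$$v=Y_{m,j}+r_m\nu+O(\varepsilon r_m).\tag{2}$$

Condition on the event of Lemma 5, which provides an index $j^*$. Call the clusters $(m,j^*)$ and the cluster of stage $0$ *good*, and the others *decoys*. Write
$$X=X_{j^*},\qquad Y_m=Y_{m,j^*},\qquad v_m=Y_m+r_m\nu.$$

**Step 3: A conditioned descent.** At the root, condition further on
$$Z\in[\rho/4,\rho/2],\qquad v_0-Y_1\in\left[\frac{b_1}{3L^2},\frac{2b_1}{3L^2}\right].$$
The second condition confines $\nu$ to an interval of length $L^{-O(1)}$ located at $-Z/\rho+o(1)$. Hence this event has probability $L^{-O(1)}$.

By (2) and Lemma 5, we have $v\ge K\rho/5$ and $v-Y_1\ge Lr_1/4$, while $Y_{1,j}-v\ge Lr_1/4$ for $j\ne j^*$. Also
$$Y_1-Y_m=(b_m-b_1)(KZ-X)\ge Kr_m/8\qquad(2\le m\le h),$$
and $Y_m\le0$ for $m>h$. Thus each decoy of stage $1$ loses at least $L^2/32$. Each good cluster of positive stage loses at most $\psi(-\ell^2)$.

Now proceed as follows for $m=0,\dots,M-1$.

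- *Phase $m$.* Take unconditioned (*free*) levels as long as the stages after $m$ have total share at most $\varepsilon$.
- *Handover, if $m\le M-2$.* Take levels conditioned on $Z,X\in[1,2]$, until one of them has $v\le Y_m-\ell^2r_m$. Then declare the good cluster of stage $m$ and the decoys of stage $m+1$ *retired*.

Abort if a handover needs more than $6\ell^2$ levels, or if the descent needs more than $\bar T$. By Lemma 6, each handover condition has probability at least $c$ given the past. An event of probability $\Pi$ in this conditioned descent therefore has unconditioned probability at least $e^{-O(\ell^3)}\Pi$.

At a free level of phase $m$, the *nominal loss* of a cluster is (1) with $v_m$ in place of $v$. In the conditioned descent, the following four statements hold together with probability $1-o(1)$.

(A) Every free level is regular in the sense of Lemma 6 and has $|v_m|\ge\sqrt\varepsilon$. In phase $0$ it has $|v_0|\ge L^2$. This follows by a union bound from the density bounds for $Z$ and $X$.

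(B) For each cluster of a stage $2\le m'\le h+1$, sum its nominal losses, capped at $\ell^9$, over phases $1,\dots,m'-1$. All partial sums are within $O(\ell^9\sqrt{\bar T\Lambda})=O(T\ell^{-33})$ of the sums of their conditional means. This is the maximal Azuma inequality with a union bound over at most $Me^\Lambda$ clusters.

(C) Let $m'=h+i$ with $i\ge2$. The nominal losses of its good cluster over the regular levels of phases $1,\dots,m'-1$ total at most $2^{-i/2}T/(\ell K)$. If phase $m'-1$ has at least $T/4$ levels, each decoy of stage $m'$ has nominal loss at least $\psi(\ell)$ at $\Omega(T/K)$ of them. By Lemma 7(b) and Markov's inequality, the first claim fails with probability $O(2^{-i/2}/\ell)$. By Lemma 7(b) and Azuma's inequality, the second fails with probability $e^{-\Omega(T/K^2)}$ per decoy.

(D) For a retired cluster, give each later free level the factor $5e^{-\ell}$ if the nominal loss is at least $\psi(\ell)$, and the factor $5$ otherwise. The running product stays below $e^{20\Lambda}$ for decoys and below $e^\ell$ for good clusters. Indeed, its tenth root is a supermartingale, by Lemma 8 and the inequality $5^{1/10}(4/5+o(1))<1$. The maximal inequality bounds the two exceptional probabilities by $e^{-2\Lambda}$ and $e^{-\ell/10}$.

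Assume (A)–(D). Whenever (2) holds for the good cluster of the current phase, $v$ and $v_m$ have the same sign. The arguments of $\psi$ in the actual and nominal losses then differ by at most $\sqrt\varepsilon$. Since $\psi'\le C(1+\psi)$, a nominal loss $\lambda$ corresponds to an actual loss $\lambda\pm O(\sqrt\varepsilon(1+\lambda))$. These errors are negligible over $\bar T$ levels.

**Step 4: The descent does not abort.** We show by induction that phase $m$ is reached with the following properties.

1. The cell has at least $N_me^{-T/3}$ points, where $N_0=n$.
2. At retirement, each retired decoy had share at most $e^{-90\Lambda}$, and each retired good cluster had share at most $e^{-\ell^4/3}$.
3. Equation (2) held at every earlier free level, for the good cluster of its phase. At every conditioned level, each good cluster of stage greater than $m$ lost at most $\psi(-\ell^2)$.

For $m=0$ this follows from Step 3.

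*The good cluster controls the cuts.* Apply property 2 and (D) level by level. Throughout phase $m$ and its handover, the retired clusters have total share at most
$$5^{O(\ell^3)}M\big(Je^{-70\Lambda}+e^{\ell-\ell^4/3}\big)\le\varepsilon.$$
Hence (2) holds for the good cluster of stage $m$ throughout phase $m$.

*Later good clusters survive.* By (A), they lose at most $\psi(-L)$ per level in phase $0$. Together with (B), (C) and Lemma 7(a), this shows that each has total loss at most $T/4$.

For stage $M$, the bound in (C) is $o(1)$. The center of its good cluster is therefore always at least $2r_M$ inside the cut, and none of its points is removed. The cell thus has at least $N_M$ points, so fewer than $\bar T$ levels have passed.

*The phase is long.* When it ends, the cell has at most $2JN_{m+1}/\varepsilon\le N_me^{-0.9T}$ points. By property 1, it had at least $T/4$ levels.

*The next stage has been selected.* Each decoy of stage $m+1$ has now lost at least $100\Lambda$ more than the good cluster of that stage. For $m=0$ this happened at the root. For $1\le m\le h$, statement (B) and Lemma 7(a), whose parameter $\eta$ is at least $\ell^{-32}$, give a difference of at least
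$$c\eta T-O(\bar T\eta/\ell^2)-O(T\ell^{-33})\ge100\Lambda.$$
For $m>h$ it follows from (C). When $m=M-1$, statement (C) shows that the decoys of stage $M$ have been removed entirely.

*The handover finishes.* Let $m\le M-2$. The cell has at least $\frac12N_{m+1}e^{-T/4}$ points. Hence the stages after $m+1$ have total share at most $e^{-T/2}$, and the decoys of stage $m+1$ have total share at most $2e^{-99\Lambda}$. The good cluster of stage $m+1$ therefore has share at least $\varepsilon/2$. For the next $6\ell^2$ levels, it and the good cluster of stage $m$ make up $1-o(1)$ of the cell.

When $Z,X\in[1,2]$, the table shows that the intervals $I_i=[Y_i-\ell^2r_i,\,Y_i+\ell^2r_i]$ are disjoint and ordered as $I_0>I_1>\dots>I_M>0$. Thus $v\ge\min I_{m+1}$, and good clusters of stages after $m+1$ lose at most $\psi(-\ell^2)$.

If a level does not end the handover, then $v>\max I_{m+1}$. The share of the good cluster of stage $m+1$ then grows by a factor of at least $1.2$, which cannot happen $6\ell^2$ times. At the level that ends the handover, the good cluster of stage $m$ loses at least $\ell^4/2$. Finally, the handover shrinks the cell, and increases any share, by a factor of at most $5^{6\ell^2}$. This proves properties 1–3 for $m+1$.

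**Step 5: The failure.** At the end of phase $M-1$, cluster $(M,j^*)$ has share in $(\varepsilon,5\varepsilon]$, and cluster $(M-1,j^*)$ holds $1-O(\varepsilon)$ of the cell.

Since $D$ is constant on $V_{j^*}$, the vector $HDe_{j^*}$ has $d/k$ non-zero entries. The next $B$ misses them with probability at least $\frac12e^{-2s/k}$, and then $X=0$. In that case cluster $(M-1,j^*)$ projects to a centered normal sample with standard deviation $r_{M-1}$. Cluster $(M,j^*)$ projects strictly between $0$ and $w^\top x$, so its points have relative ranks $1/2+o(1)$. With probability at least $\varepsilon$ over $\beta$, the cut falls between two of them, and the tree fails.

The failure probability is therefore at least
$$e^{-O(\ell^3)}e^{-2s/k}-n^{-\Omega(1)}\ge2e^{-3s/k},$$
where we used $\Omega(\ell^{100})\le s/k\le k=o(L)$. This bound is uniform in $\zeta$. Given $\gamma$, choose $\zeta$ so that the random instance is $\gamma$-separated with probability at least $1-1/n$. By averaging, some fixed $\gamma$-separated instance has failure probability at least $e^{-3s/k}$. □

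For smaller $s$, failure is almost certain. The vectors in the next proof are an explicit variant of those in [2, 3, 4].

**Theorem 2.** *There is $c>0$ such that the following holds for all sufficiently large $n$, all $d\ge n^\alpha$ and all $\gamma>0$. On some $\gamma$-separated instance, the sparse tree with any $1\le s\le cL$ succeeds with probability at most $e^{-cL^2}$. Hence a forest of polynomially many such trees fails on it with probability $1-o(1)$.*

*Proof.* Keep $q$ and $x$ as above. Now let $k$ be the largest power of two not exceeding $\frac1{16}\log_2n$, and let $h=\lfloor\frac\alpha4\log_2n\rfloor$. Let $W$ and $A$ be subspaces on disjoint blocks of bits, with $|W|=k$ and $|A|=2^h$.

Consider all vectors $u$ with entries $\pm1$ on $W\cup(W+a)$ and zero elsewhere, for $a\in A\setminus\{0\}$. There are at most $n^{3/8}$ of them. Form the dataset from $x$ and more than $\sqrt n$ points $u+\theta x$ for each $u$, with distinct $\theta\in(0,1)$.

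Let $\Omega$ be the union of the supports $B$ on the path of $q$, and suppose $|\Omega|<kh$. Some $\xi\in W$ is the $W$-block of fewer than $h$ elements of $\Omega$. Some non-zero $a\in A$ is orthogonal to all these elements. Choose $u$ with $(Du)_i=-(Du)_{i+a}=(-1)^{\xi\cdot i}$ for $i\in W$. Then
$$(HDu)_\omega=d^{-1/2}\big(1-(-1)^{\omega\cdot a}\big)\sum_{i\in W}(-1)^{(\omega+\xi)\cdot i}=0\qquad(\omega\in\Omega).$$
So every point $u+\theta x$ projects strictly between $q$ and $x$ at every node of the path. If $x$ reached the leaf of $q$, all these points would too, which exceeds the leaf size.

Success therefore requires $|\Omega|\ge kh$, and $kh$ is at least a constant multiple of $L^2$. Since $\mathbb Ee^{|B|}\le2e^{2s}$, this has probability at most $(2e^{2s})^{5L}e^{-kh}\le e^{-cL^2}$ when $c$ is small enough. □

The next theorem adapts the arguments of [5, 11].

**Theorem 3.** *Let $0<\delta<1$ and $64\ln(10n/\delta)\ln(80L/\delta)\le s\le d$. Put $m_i=\lfloor(4/5)^in\rfloor$. On every instance, the sparse tree fails with probability at most $\delta+20\sum_{i:\,m_i>n_0}\Phi_{m_i}$. In particular, $F(s)\le\delta$.*

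*Proof.* Translate $q$ to $0$, write $x=x_{(1)}$, and let $\tau=4\ln(10n/\delta)$. For a data point $y\ne x$, put $f=\sqrt d\,HDy/\|y\|$. Each $f_\omega$ is a Rademacher sum of variance one. By the Cauchy–Schwarz and Hoeffding inequalities,
$$\mathbb E[f_\omega^2;\,f_\omega^2>\tau]\le\sqrt6\,e^{-\tau/4}\le\delta/(4n).$$
With probability at least $1-\delta/2$, every $y$ therefore has at least half of $\|f\|^2$ on entries with $f_\omega^2\le\tau$. Fix such a $D$. Chernoff's bound gives $\|BHDy\|\ge\sqrt p\,\|y\|/2$ except with probability $e^{-s/(16\tau)}$. Also $\mathbb E\|BHDx\|\le\sqrt p\,\|x\|$.

For vectors with $\|x'\|<\|y'\|$, the probability that $|U^\top y'|\le|U^\top x'|$ is the angle between $y'+x'$ and $y'-x'$ divided by $\pi$. This is at most $\|x'\|/\|y'\|$. Allowing a factor $2$ for redrawing, we get
$$\Pr(|w^\top y|\le|w^\top x|)\le4\|x\|/\|y\|+2e^{-s/(16\tau)}.$$

If a cut separates $q$ from $x$, the point $y$ adjacent to it on the side opposite $x$ satisfies $|w^\top y|\le|w^\top x|$. Given $w$, a fixed point in a cell of size $m$ is adjacent to the cut with probability at most $4/m$. Such a node therefore fails with probability at most $16\Phi_m+8e^{-s/(16\tau)}$.

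The path has at most one node with $(4/5)^{i+1}n<m\le(4/5)^in$, and for that node $\Phi_m\le\frac54\Phi_{m_i}$. Summing over at most $5L$ nodes proves the claim. □

**Corollary 4.** *Let $n$ be sufficiently large, $d\ge n^\alpha$ and $1/n\le\delta\le1/4$. Then $s^*=\inf\{s\ge1:F(s)\le\delta\}$ satisfies*
$$c\left(\ln n+\ln^2\frac1\delta+\frac{\ln n\,\ln(1/\delta)}{(\ln\ln n)^{100}}\right)\le s^*\le C\ln n\left(\ln\frac1\delta+\ln\ln n\right).$$

*Proof.* The upper bound is Theorem 3. The lower bound is immediate for $s>d/2$. If $s\le d/2$ and $F(s)\le\delta$, Theorem 2 gives $s>cL$. Theorem 1 gives $16s\ge(\sqrt s+L/\ell^{100})\ln(1/\delta)$, which implies the other two terms. □

We now state the lemmas used for Theorem 1, in the notation of its Steps 1–3. Lemmas 6–8 are conditional on any outcome in the event of Lemma 5, and concern a fresh level.

**Lemma 5.** *With probability at least $L^{-4}$ over $J$, the $V_j$, $D$ and the root's direction, the following holds. The $V_j$ are disjoint sets of size $k$, and there is $j^*$ such that $D$ is constant on $V_{j^*}$ and, at the root,*
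$$-L^2\le X_{j^*}\le0,\qquad X_j\ge X_{j^*}+L^{-2}\quad(j\ne j^*).$$

**Lemma 6.** *For $j\ne j^*$, the pair $(X,X_j)$ is within total variation distance $O(\ell^{-50})$ of two independent standard normals. There is a family of supports, conditional on each of which $X$ has density $O(1)$, with the following property. Call a level regular if $B$ is in this family and $|X|,|Z|\le\ell$. Then a level is regular with probability at least $1-L^{-2}$.*

**Lemma 7.** *Let $1\le m<m'\le M$. Let $\lambda$ and $\lambda'$ be the nominal losses in phase $m$ of the good cluster and of a decoy of stage $m'$. A bar denotes capping at $\ell^9$.*

*(a) Let $m'\le h+1$. Put $\eta=K^{-1}$ if $m'\le h$, and $\eta=K^{-4}$ otherwise. Then $\lambda=\bar\lambda$ at regular levels, $\mathbb E\bar\lambda=O(\ell^{-2})$, and $\mathbb E(\bar\lambda'-\bar\lambda)\ge-O(\eta/\ell^2)$. If $m'=m+1$, then $\mathbb E(\bar\lambda'-\bar\lambda)\ge c\eta$.*

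*(b) Let $m'=h+i$ with $i\ge2$. Then $\mathbb E[\lambda;\text{ regular}]=O(2^{-i}\rho/K)$. If $m'=m+1$, then $\Pr(\lambda'\ge\psi(\ell))\ge c/K$.*

**Lemma 8.** *In phase $m\ge1$, each cluster of stage at most $m$ other than $(m,j^*)$ has nominal loss at least $\psi(\ell)$ with probability at least $1/5$.*

## 4 Conclusion

In dimension at least $n^\alpha$, the product $\log n\cdot\log(1/\delta)$ in the sparsity of the Sinha–Keivani tree can be improved by at most a power of $\log\log n$. The cause is that all levels share one transform, so the contents of a cell depend on the transform used to split it. The result is asymptotic and worst-case, and we have not optimized the exponent $100$. For constant $\delta$, the exact order of $s^*$ between $\log n$ and $\log n\log\log n$ remains open.

## Supplementary material

### A Proof of Lemma 5

Let $t$ be the least even integer above $k\ell^3$. With probability $1-o(1)$, the root's $(B,U)$ has these properties:

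- $|B|\le2s$ and $\|BU\|^2\le4s$;
- at least $s/4$ indices $\omega\in B$ have $|U_\omega|\ge1$;
- any set of at most $2t$ elements of $B$ is linearly independent.

For the last property, the expected number of non-empty subsets of size at most $2t$ with sum zero is at most $2s^{2t}/d=n^{-\Omega(1)}$. Fix such a pair $(B,U)$.

The $kJ$ positions given by the affine maps are distinct except with probability $(kJ)^2/d=n^{-\Omega(1)}$. At this additive cost, we may treat the patterns $\sigma_j\in\{\pm1\}^k$ of $D$ on the $V_j$ as independent, uniform, and independent of the maps.

For a map $u\mapsto Au+y$ with pattern $\sigma$, put
$$\hat\sigma(\xi)=\frac1k\sum_u\sigma(u)(-1)^{\xi\cdot u},\qquad R=\sum_{\omega\in B}U_\omega(-1)^{\omega\cdot y}\,\hat\sigma(A^\top\omega).$$
Then $X_j=\sqrt k\,R_j/\|BU\|$, where the $R_j$ are independent copies of $R$. By Cauchy–Schwarz, both $|R_j|$ and $|X_j|$ are at most $L^2$.

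**Comparing moments.** Let $E_\sigma=\mathbb E[R^{2t}\mid\sigma]$, and write $E_1$ when $\sigma\equiv1$. We claim that
$$\sum_\sigma E_\sigma\le5kE_1.\tag{3}$$
The pairs $(A^\top\omega,\omega\cdot y)$ are uniform and $2t$-wise independent. Moments up to order $2t$ can thus be computed as if they were fully independent:
$$\frac{\mathbb E[R^{2i}\mid\sigma]}{(2i)!}=\sum_{\sum l_\omega=i}\ \prod_{\omega:\,l_\omega\ge1}\left(\frac{U_\omega^{2l_\omega}}{k\,(2l_\omega)!}\sum_\xi\hat\sigma(\xi)^{2l_\omega}\right)\qquad(i\le t).\tag{4}$$
Let $\mu_i$ denote (4) for $\sigma\equiv1$, where the sums over $\xi$ equal one. For any $\sigma$, Parseval's identity bounds these sums by $\|\hat\sigma\|_\infty^{2l_\omega-2}$.

Take $\sigma\equiv1$ in the fully independent model, and choose $t'=\lceil t/\ell\rceil\le s/4$ indices with $|U_\omega|\ge1$. With probability $(2k)^{-t'}\ge e^{-2t}$, each contributes $|U_\omega|$ to $R$. The other terms have mean zero, so Jensen's inequality gives $\mathbb ER^t\ge(t/(e^2\ell))^t$. Since $E_1\ge(\mathbb ER^t)^2$, we obtain
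$$E_1\ge L,\qquad\mu_t\ge\mu_{t/2}(2e^2\ell)^{-t}.$$

Now take $i=t$ in (4), for arbitrary $\sigma$. The terms in which at least $t/2$ of the $l_\omega$ equal one contribute at most
$$\mu_{t/2}\frac{(\|BU\|^2/2k)^{t/2}}{(t/2)!}\le\mu_{t/2}(4ek/t)^{t/2}\le2^{-t}\mu_t,$$
where we used $s\le k^2$. Every other term has $\sum(l_\omega-1)_+\ge t/4$. Hence
$$E_\sigma\le\big(\|\hat\sigma\|_\infty^{t/2}+2^{-t}\big)E_1.$$
At most $2k^{i+1}$ patterns are at Hamming distance $i$ from the nearest signed character. For these, $\|\hat\sigma\|_\infty^{t/2}=(1-2i/k)^{t/2}\le k^{-2i}$. Summing over $i\ge0$ proves (3).

**From moments to tails.** Let $\tau$ maximize $\tau^{2t}\Pr(|R|\ge\tau\mid\sigma\equiv1)$, and let $\mu^*$ be the maximum. Integrating the tail up to $L^2$ gives $E_1\le1+4t\ell\mu^*$. Thus $\mu^*\ge E_1/L\ge1$ and $1\le\tau\le L^2$. Define
$$p_*=\Pr(\sigma\text{ is constant and }R\le-\tau)=2^{-k}\mu^*\tau^{-2t}.$$
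Then $e^{-\Lambda}\le p_*\le2^{-k}$. By Markov's inequality and (3),
$$\Pr\big(|R|\ge\tau(1-\tfrac1{2t})\big)\le20k\,2^{-k}E_1\tau^{-2t}\le L^2p_*.$$

With probability at least $1/L$, the chosen $J$ satisfies $1/4<JL^2p_*\le1/2$. Given this, with probability at least $Jp_*(1-JL^2p_*)\ge1/(8L^2)$, one index $j^*$ has a constant pattern and $R_{j^*}\le-\tau$, while all others have $R_j>-\tau+\tau/(2t)$. The corresponding gap in the $X_j$ is at least $1/(4t\sqrt s)\ge L^{-2}$. Combining these probabilities proves the lemma. □

### B Proof of Lemma 6

The vectors $HDe_{j^*}$ and $HDe_j$ are orthogonal, have squared norm $d$, and have entries of magnitude at most $\sqrt k$. The Gram matrix of their restrictions to $B$ therefore has mean $sI$ and entrywise variance at most $sk$. Let $\Sigma$ be this matrix divided by $|B|$. Since $|B|$ has mean $s$ and variance at most $s$,
$$\mathbb E\min\{1,\|\Sigma-I\|\}=O(\sqrt{k/s})=O(\ell^{-50}).$$

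Given $B$, the pair $(X,X_j)$ is distributed as $\Sigma^{1/2}$ applied to two coordinates of a uniform point on the sphere of radius $\sqrt{|B|}$ in $\mathbb R^{|B|}$. Those coordinates are within total variation distance $O(1/|B|)$ of $N(0,I)$ [6]. Also $N(0,\Sigma)$ is within $O(\|\Sigma-I\|)$ of $N(0,I)$. This proves the first claim.

For the second, take the supports for which $|B|$ and $|B\cap\operatorname{supp}HDe_{j^*}|$ are within a factor $2$ of their means $s$ and $s/k$. They have probability $1-e^{-\Omega(s/k)}$. The non-zero entries of $HDe_{j^*}$ are $\pm\sqrt k$. Given such a support, $X$ is therefore one spherical coordinate times a number in $[1/2,2]$. It has bounded density, and $\Pr(|X|>\ell)\le2e^{-c\ell^2}$. The same tail bound holds for $Z$. □

### C Proof of Lemma 7

Put $\Psi(u)=\int_{-\infty}^u\psi$. The function $\psi$ is positive, increasing and convex, and has Gaussian decay at $-\infty$. For $u\ge0$ it is $\Theta(1+u^2)$. Hence $\Psi(u)=O(1+u_+^3)$ and $\psi(u/\rho)\le C\rho^{-2}\psi(u)$.

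**Part (a).** Write $a=a_m\in[K/2,K]$, $b'=b_{m'}$ and $r'=r_{m'}=\rho b'$. For any index $j$, including $j^*$, put
$$\kappa=a_{m'}/a,\qquad P=b_mX+r_m\nu,\qquad\Delta=b'X_j-\kappa P.$$
Then $v_m=aZ+P$ and $Y_{m',j}=\kappa v_m+\Delta$. The nominal loss is
$$\lambda_j=\psi\left(\frac{\operatorname{sgn}(v_m)\Delta-(1-\kappa)|v_m|}{r'}\right)\le C\rho^{-2}(1+X^2+X_j^2).$$
In particular, $\lambda\le\ell^9$ at regular levels.

By Lemma 6, replacing $X$ and the decoy's $X_j$ by independent standard normals changes the capped means by $O(\ell^{-41})$. Removing the cap then changes them by $e^{-\Omega(\ell^3)}$. Both errors are $O(\eta/\ell^2)$, so we work with uncapped losses and normal variables. Integrating over $Z$ and using symmetry under joint negation gives
$$\mathbb E\lambda_j=\frac2a\,\mathbb E\int_0^\infty\varphi\left(\frac{v-P}a\right)\psi\left(\frac{\Delta-(1-\kappa)v}{r'}\right)dv.\tag{5}$$

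*Case 1: $m'\le h$.* Here $b'/2\le1-\kappa\le b'$, so $\kappa\ge1/2$. Since $|\varphi(u)-\varphi(0)|\le u^2$, replacing the density in (5) by $\varphi(0)$ costs $O(K^{-3}\rho^{-2})=O(\eta/\ell^2)$. What remains is
$$\frac{2\varphi(0)r'}{a(1-\kappa)}\,\mathbb E\Psi(\sigma N/\rho-\nu').$$
Here $N$ is standard normal and independent of $\nu'=\kappa r_m\nu/r'\in[-1,1]$. The number $\sigma$ equals $1-\kappa b_m/b'$ for the good cluster and $\sqrt{1+(\kappa b_m/b')^2}$ for a decoy.

The prefactor is $\Theta(\rho/K)$, so the mean is $O(1/(K\rho^2))=O(\ell^{-2})$. For $\sigma\in[1/2,2]$, Gaussian integration by parts gives
$$\frac d{d\sigma}\mathbb E\Psi(\sigma N/\rho-\nu')=\frac\sigma{\rho^2}\,\mathbb E\psi'(\sigma N/\rho-\nu')\ge\frac c{\rho^2}.$$
The decoy's main term is therefore the larger one. If $m'=m+1$, the two values of $\sigma$ differ by at least $1/4$, so the main terms differ by at least $c/(K\rho)\ge c\eta$.

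*Case 2: $m'=h+1$.* Here $\kappa=0$ and $b'=1/K$. Substitute $v=u/K$ in (5). Replacing the density by $\varphi(P/a)$ changes it by $O(u(u+|P|)/K^3)$. The total cost is $O(K^{-5}\rho^{-2})=O(\eta/\ell^2)$. What remains is
$$\frac{2\rho}{aK}\,\mathbb E\big[f(X)\Psi_e(X_j)\big],\qquad f(y)=\mathbb E\varphi\left(\frac{b_my+r_m\nu}a\right),$$
where $\Psi_e(y)=\frac12(\Psi(y/\rho)+\Psi(-y/\rho))$. This expression is $O(\ell^{-2})$.

The function $f$ is even and non-increasing in $|y|$, because a convolution of symmetric unimodal densities is symmetric and unimodal. The function $\Psi_e$ is even and convex, so it is non-decreasing in $|y|$. For independent standard normals $N,N'$, the decoy's main term minus the good cluster's equals
$$\frac\rho{aK}\,\mathbb E\big[(f(N)-f(N'))(\Psi_e(N')-\Psi_e(N))\big],$$
and the integrand is non-negative. If $m=h$, then $b_m=1/2$. On the event $|N|\le1$, $2\le|N'|\le3$, the two factors are at least $c/K^2$ and $1/\rho$. The difference is then at least $cK^{-4}$.

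**Part (b).** Suppose first that $m\le h$. Then $v_m$ has density $O(1/K)$, and at regular levels $\lambda\le\psi((b_{m'}\ell-|v_m|)/r_{m'})$. Since $i\ge2$,
$$\mathbb E[\lambda;\text{ regular}]\le\frac{Cr_{m'}}K\,\Psi\left(\frac{b_{m'}\ell}{r_{m'}}\right)=O\big(\ell^9\,4^iK^{-i-1}\big)=O(2^{-i}\rho/K).$$

Now suppose $m=h+i'$ with $1\le i'<i$. Then $Y_{m'}=K^{i'-i}(v_m-r_m\nu)$, so
$$\lambda\le\psi\big(2^{i-i'}-|v_m|/(2r_{m'})\big).$$
Given a support from the family in Lemma 6, $v_m$ has density $O(1/b_m)$. Hence
$$\mathbb E[\lambda;\text{ regular}]=O\big(8^{i-i'}r_{m'}/b_m\big)=O\big(2^{-i}\rho(8/K)^{i-i'}\big)=O(2^{-i}\rho/K).$$

Finally, let $m'=m+1$. By Lemma 6, the event $0<v_m/b_m<1/K$, $X_j\ge2$ has probability at least $c/K$. On this event, the argument of $\psi$ in the decoy's nominal loss is at least $b_{m'}/r_{m'}\ge\ell$. □

### D Proof of Lemma 8

Let the cluster be $(m',j)$. By Lemma 6, at cost $o(1)$ we may regard $Z$, $X$ and, if $j\ne j^*$, $X_j$ as coordinates of a standard Gaussian vector in $\mathbb R^3$. Then $Y_m$ and $Y_{m',j}$ are its inner products with two fixed vectors $y$ and $y'$. Put $\bar r=\max\{r_m,r_{m'}\}$. The table in Step 1 gives
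$$y^\top y'\ge0,\qquad\|y'\|\ge\|y\|\ge r_m/\rho,\qquad\|y'-y\|\ge\bar r/(2\rho).$$
For the last inequality, the distance is $\sqrt2\,b_m$ if $m'=m$, and at least $Kb_m/2$ if $1\le m'<m\le h$. In all other cases $\|y'\|\ge2\|y\|$ and $\|y'\|\ge\bar r/\rho$.

In the triangle $0,y,y'$, the angle at $0$ is at most $\pi/2$, and the angle at $y$ is at least the angle at $y'$. The angle at $y$ is therefore at least $\pi/4$. Divided by $\pi$, it equals the probability that $Y_m$ lies between $0$ and $Y_{m',j}$.

Except with probability $O(\ell\rho)=o(1)$, we also have $|Y_m|\ge r_m$ and $|Y_{m',j}-Y_m|\ge2\ell\bar r$. When all three events hold, $v_m$ has the sign of $Y_m$ and
$$\operatorname{sgn}(v_m)(Y_{m',j}-v_m)\ge\ell\,r_{m'}.$$
This happens with probability at least $1/4-o(1)\ge1/5$. □
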